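# The Minimax Separation for Exact Cluster Recovery in Semi-parametric Multitask Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ tasks whose $d$-dimensional targets fall into unknown clusters, each task having its own loss and its own nuisance function. Chen and Mukherjee (2026) proved exact cluster recovery and a pooled estimation rate when the dimension and the cluster separation are fixed and $m$ is small relative to the per-task sample size $n$. They left open the dependence on the separation and the case of growing dimension. We address both questions. Suppose that every cluster holds at least $N$ observations, the population Hessians are Lipschitz, and the fitted nuisances bias the scores by at most $b$. The smallest separation that permits exact recovery with probability $1-p$ has order

$$
\sqrt{\frac{\log (m/p)}{n}}+\Big(\frac{d\log (m/p)}{nN}\Big)^{1/4}+\frac dN+b .
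$$

The upper bound needs only two moments of the score and does not use the number of clusters. It allows $\log m$ of order $n$ and $d$ of order $N$, so the dimension may exceed the sample size of every task. The term $d/N$ comes from the nonlinearity of the losses and does not occur in Gaussian mixtures. After clustering, each target is estimated at the pooled rate with sub-Gaussian deviations.

## 1 Introduction

Multitask learning can reduce variance when several data sources share a parameter. A treatment effect, for example, may be common to some hospitals but not to others, while the confounding differs in every hospital. The analyst must then decide which sources to pool. This is hardest when the effects are close, the sources are numerous, or the parameter has many coordinates.

*Double machine learning* (Chernozhukov et al., 2018) handles the nuisance within one task by means of a Neyman-orthogonal loss. Chen and Mukherjee (2026), henceforth CM, combine such losses with adaptive fusion penalties. Their main theorem gives exact recovery and a pooled rate, with the dimension $d$ and the separation $\delta$ treated as constants. Following the constants through their proof shows that the guarantee is nonvacuous only if $\min(\delta,1)\gtrsim m/\sqrt{n_{\min}}$, where $n_{\min}$ is the smallest sample size. It also requires pilot estimates with error below $\delta/4$.

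Other results on *clustered multitask learning* have related restrictions. Duan and Wang (2023) assume a constant separation and a known number of clusters. Yang, Zhu and Lian (2025) treat sparse linear regression with heavy-tailed noise, at a separation above the single-task estimation error. Blanchard, Fermanian and Marienwald (2024) pool high-dimensional means after pairwise tests, using the fact that testing is easier than estimation. Optimal separations are known for isotropic Gaussian mixtures (Ndaoud, 2022; Even, Giraud and Verzelen, 2024), and the first two terms of our rate are the ones found there. We know of no earlier determination of the threshold for nonlinear, task-specific losses with nuisances.

**Our Contribution.** We replace the main theorem of CM by one whose separation condition is optimal up to constants. This requires a different estimator.

- We recover the clusters at the separation displayed in the abstract (Theorem 3.4). For fixed $d$ and the nuisance rates of CM, the requirement falls from at least $m/\sqrt{n_{\min}}$ to $\sqrt{\log m/n_{\min}}$, and the procedure runs in polynomial time.
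- We show that each of the four terms is necessary, even with at most three clusters (Theorem 3.5). If the Hessians are only $\alpha$-Hölder, the third term becomes $(d/N)^{(1+\alpha)/2}$ in both bounds.
- The stochastic error in the pooled rate of CM grows polynomially with the number of clusters $K$ and with $1/p$. Ours depends on them only through $\sqrt{d+\log(K/p)}$.

The method builds on robust gradient descent (Prasad et al., 2020; see Tian, Li and Avella Medina, 2026, for a multitask version). It also uses the barrier of Batson, Spielman and Srivastava (2012), applied to random vectors by Srivastava and Vershynin (2013), and selection by pairwise tests (Birgé, 2006; Lugosi and Mendelson, 2020).

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathcal B(\theta,M)$ for a closed ball, $x^{\otimes2}=xx^\top$, and $\mathbf e_1$ for the first basis vector. The positive constants $c,C$ may change between lines. They depend only on the constants $(\rho,\kappa,\sigma,M)$ of Assumption 3.1.

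## 2 Method: A Tournament of Partitions

### 2.1 Problem Setup

There are $m\ge2$ independent tasks. Task $j$ has a target $\theta_j^*\in\mathbb R^d$, a nuisance $\eta_j^*$, and a loss $\ell_j(\theta,\eta,Z)$ such that $\theta_j^*$ minimizes $\mathbb E\,\ell_j(\theta,\eta_j^*,Z)$. Its i.i.d. data are split into halves $\mathcal D_{j,1}$ and $\mathcal D_{j,2}$ of size $n_j$.

The first half supplies a nuisance fit $\hat\eta_j$ and a starting point $\theta_j^{\rm init}$. Our upper bounds are conditional on the first halves. Put

$$
\psi_j(\theta,Z)=\nabla_\theta\ell_j(\theta,\hat\eta_j,Z),\qquad g_j(\theta)=\mathbb E\,\psi_j(\theta,Z),\qquad H_j(\theta)=\nabla g_j(\theta).
$$

**Clustering structure.** There is an unknown partition $\mathcal S=\{S_1,\dots,S_K\}$ of $[m]$ with $\theta_j^*=\beta_k^*$ for $j\in S_k$ and $\|\beta_k^*-\beta_{k'}^*\|\ge\delta$ for $k\ne k'$. For $A\subseteq[m]$ let $N_A=\sum_{j\in A}n_j$. Write $N_k=N_{S_k}$ and $N_{\min}=\min_kN_k$.

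**Orthogonality.** Nuisance estimation biases the score by $b_j=\|g_j(\theta_j^*)\|$. For a Neyman-orthogonal loss with bounded second derivative in $\eta$, Taylor's formula gives $b_j\lesssim\|\hat\eta_j-\eta_j^*\|_{\mathcal H_j}^2$, where $\|\cdot\|_{\mathcal H_j}$ is the nuisance norm.

### 2.2 Two-Stage Estimator

The inputs are the constants of Assumption 3.1, an error probability $p\in(0,1/8]$, a threshold $\tau$, and a number $N_0\in[n_{\min},N_{\min}]$. The choice $N_0=n_{\min}$ needs no knowledge of the clusters. Set

$$
L=\lceil8\log(m/p)\rceil,\quad m_0=\lceil N_0/n_{\min}\rceil,\quad c_0=\frac{\rho}{32\kappa},\quad\gamma=1-\frac{\rho}{2\kappa},\quad\bar\sigma=\sigma+2\kappa M .
$$

Split each $\mathcal D_{j,2}$ into three folds of size at least $n_j/4$. Call a set of tasks *coherent* if its starting points are pairwise within $2c_0M$. Both stages use the following subroutines.

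**Screened mean.** Given $n$ vectors and parameters $(B,\lambda)$, form $8B$ averages over disjoint blocks of size $\lfloor n/(8B)\rfloor$ and read them in order. Suppose $i$ averages have been accepted, and let $\Sigma_i$ be the sum of their outer products. With $G_i=\{(B+i+1)\lambda^2I-\Sigma_i\}^{-1}$, accept the next average $Y$ if

$$
Q_i(Y):=\frac{Y^\top G_i^2Y}{\lambda^2\operatorname{tr}G_i^2}+Y^\top G_iY\le1 .
$$

Return the mean of the first $B$ accepted averages, or $0$ if fewer than $B$ are accepted.

**Descent at level $t\ge1$.** The inputs are $n$ observations, a gradient function $\psi$ and a starting point. Let $T=\lceil\log\{n/(d+t)\}/\log(1/\gamma)\rceil$ and $R_T=M/2$, and let $\vartheta_T$ be the starting point. For $l=T-1,\dots,0$ define

$$
n^{(l)}=\lfloor(1-\gamma^{1/4})\gamma^{l/4}n\rfloor,\qquad B_l=\big\lceil(96\kappa/\rho)^2(1+l)\sqrt{(d+t)t}\,\big\rceil,
$$

$$
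a_l=\bar\sigma\sqrt{(d+B_l)/n^{(l)}},\qquad\lambda_l=8(a_l+\kappa R_{l+1}),\qquad R_l=\gamma R_{l+1}+21a_l/\kappa .
$$

Set $\vartheta_l=\vartheta_{l+1}-\hat g_l/\kappa$, where $\hat g_l$ is the screened mean of $\psi(\vartheta_{l+1},Z)$ over $n^{(l)}$ unused observations, with parameters $(B_l,\lambda_l)$. Return $\vartheta_0$.

**Pooled fit.** For a coherent $A$, a fold $f$ and $N\le N_A$, define $\mathrm{Fit}(A,f,N,t)$ as follows. Draw $\lfloor N/16\rfloor$ independent labels from $A$ with probabilities $n_j/N_A$. Redraw the whole sequence until every label $j$ occurs at most $n_j/4$ times. For each occurrence of $j$, take the next observation from fold $f$ of task $j$, with gradient $\psi_j$. Run the descent at level $t$ from $\theta^{\rm init}_{\min A}$.

**Stage 1: Structure discovery.** A *core* is a coherent set $A$ with $N_A\ge N_0$ and $|A|\le m_0$. For each core compute $\hat\beta_A^{(f)}=\mathrm{Fit}(A,f,N_0,m_0L)$, $f=1,2$. For two cores put

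$$
\hat\Delta^{(f)}=\hat\beta^{(f)}_{A'}-\hat\beta^{(f)}_A,\qquad\hat D(A,A')=\sqrt{\max\{\langle\hat\Delta^{(1)},\hat\Delta^{(2)}\rangle,0\}},\qquad\hat\mu=\tfrac12\big(\hat\beta_A^{(2)}+\hat\beta_{A'}^{(2)}\big).
$$

Divide fold 3 of task $j$ into $8L+1$ equal blocks, discarding any remainder. Let $V_j(A,A')$ be the median of the block averages of $\langle\hat\Delta^{(1)},\psi_j(\hat\mu,Z)\rangle$. Task $j$ *prefers $A$ to $A'$* if $V_j(A,A')>0$. Note that $V_j(A',A)=-V_j(A,A')$.

Now consider a partition $\mathcal Q$ whose parts are coherent and have pooled size at least $N_0$. The core of a part is its shortest initial segment, in index order, of pooled size at least $N_0$. Let $A_j(\mathcal Q)$ be the core of the part containing $j$. We call $\mathcal Q$ a *candidate* if $\hat D>4\tau$ between the cores of any two distinct parts. The *voters* in a match between two candidates are

$$
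J(\mathcal Q,\mathcal Q')=\{j:\hat D(A_j(\mathcal Q),A_j(\mathcal Q'))>\tau\}.
$$

The candidate $\mathcal Q$ *beats* $\mathcal Q'$ if more than half of the voters $j$ prefer $A_j(\mathcal Q)$ to $A_j(\mathcal Q')$. At most one candidate beats all the others. Let $\hat{\mathcal S}$ be that candidate; if there is none, the output is arbitrary.

**Stage 2: Aggregation.** For each $S\in\hat{\mathcal S}$, compute $\mathrm{Fit}(S,1,N_S,t)$ and assign this value to $\hat\theta_j$ for all $j\in S$.

## 3 Theoretical Analysis

We impose the following conditions for every $j\in[m]$.

**Assumption 3.1 (Loss regularity).** There is $\alpha\in(0,1]$ such that, for all $\theta,\theta'\in\mathcal B(\theta_j^*,M)$:

1. **Curvature:** $H_j(\theta)$ is symmetric and $\rho I\preceq H_j(\theta)\preceq\kappa I$.
2. **Smoothness:** $\|H_j(\theta)-H_j(\theta')\|\le\sigma\|\theta-\theta'\|^\alpha$.
3. **Score:** $\operatorname{Cov}\psi_j(\theta,Z)\preceq\sigma^2I$.

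**Assumption 3.2 (Nuisance bias).** $b_j\le b$.

**Assumption 3.3 (Coarse starting points).** $\|\theta_j^{\rm init}-\theta_j^*\|\le c_0M$.

**Discussion of assumptions.** Once the nuisance error is below a small constant, the loss conditions of CM imply items 1 and 2 with $\alpha=1$ and adjusted constants. For item 3, write $\psi_j(\theta,Z)$ as the sum of four terms: the true score, its increment in $\eta$, its increment in $\theta$, and the mixed increment. The moment conditions of CM bound the covariances of the first three. The fourth is controlled by their random Lipschitz modulus of the Hessian. Item 3 therefore holds if this modulus has a bounded second moment, whereas CM bound its first. Remark 3.6 removes this difference when $d$ is fixed.

If the nuisance learner has mean squared error $s(n)^{-2}$ at every sample size $n$, Lemma E.2 gives $b_j\lesssim s(\lfloor n_j/(33L)\rfloor)^{-2}$ for all $j$, with probability $1-me^{-L}$. Under the condition $s(n)\gg n^{1/4}$ of CM, this gives $b\lesssim\sqrt{L/n_{\min}}$.

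Assumption 3.3 asks only for constant accuracy, whatever $\delta$ is. It holds with $\theta_j^{\rm init}=0$ when the targets are bounded and Assumption 3.1 holds on a large ball. An example is the partially linear model with a $d$-dimensional treatment. There the constants are free of $d$ if the fitted outcome residual and all unit projections of the fitted treatment residual have bounded fourth moments, and the latter have second moments bounded below.

Define

$$
r=\sqrt{\frac L{n_{\min}}}+\Big(\frac{dL}{n_{\min}N_0}\Big)^{1/4}+\Big(\frac d{N_0}\Big)^{(1+\alpha)/2}+b. \tag{1}
$$

**Theorem 3.4 (Cluster Recovery).** *Let Assumptions 3.1–3.3 hold. There are constants $c,C$ such that the following is true whenever $L\le cn_{\min}$, $d\le cN_0$, $b\le c$ and $Cr\le\tau\le\delta/6$.*

1. **Exact clustering:** *$\hat{\mathcal S}=\mathcal S$ with probability at least $1-p$.*
2. **Oracle rate:** *For $1\le t\le cN_{\min}$, with probability at least $1-p-80Ke^{-t}$,*
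$$
\|\hat\theta_j-\theta_j^*\|\le C\sqrt{\frac{d+t}{N_k}}+\frac1{\rho N_k}\sum_{i\in S_k}n_ib_i\qquad\text{for all }k\text{ and }j\in S_k .
$$
3. **Polynomial time:** *If $N_0=n_{\min}$, both conclusions also hold when $\hat{\mathcal S}$ consists of the components of the graph that joins $j$ and $j'$ whenever $\hat D(\{j\},\{j'\})\le4\tau$.*

When $d$ is large, $r$ can be far smaller than the pooled estimation error $\sqrt{d/N_{\min}}$. The clusters are then identified although their centres cannot be located to within $\delta$. In part 2, the nuisance enters through the average bias in the cluster. The next theorem shows that (1) cannot be improved.

**Theorem 3.5 (Lower Bound).** *Fix $(\rho,\kappa,\sigma,M)=(1/2,2,1,128)$ and $\alpha\in(0,1]$. Let $n_j=n$ for all $j$, and let $N_0=nm_0$ for an integer $1\le m_0\le m/4$. Assume $L\le n$, $d\le N_0$ and $b\le1$. There are a numerical constant $c>0$ and losses, with $\hat\eta_j=0$ and $\theta_j^{\rm init}=0$, for which the following holds. Every procedure that is given all the data, the losses and $K$ fails to return $\mathcal S$ with probability greater than $p$ on some instance satisfying Assumptions 3.1–3.3 with*

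$$
K\le3,\qquad N_{\min}\ge N_0,\qquad\delta\ge cr .
$$

*There are also losses for which, even if $K=1$ is known, every estimator has error at least $b/2$ with probability at least $1/4$ on some instance satisfying the same assumptions.*

For $\alpha=1$, the minimax separation is thus of order $b$ plus the following quantity.

| Range of $d/m_0$ | Separation |
|---|---|
| $d/m_0\le L$ | $\sqrt{L/n}$ |
| $L\le d/m_0\le n^{2/3}L^{1/3}$ | $(dL/m_0)^{1/4}/\sqrt n$ |
| $n^{2/3}L^{1/3}\le d/m_0\le cn$ | $d/(nm_0)$ |

In the first two ranges, heavy tails and unknown Hessians cost only a constant factor relative to a Gaussian mixture. In the third, the problem is strictly harder, even with Gaussian data and no nuisance.

**Remark 3.6 (Fixed dimension and inference).** For fixed $d$, the separation $\sqrt{L/n_{\min}}$ is attainable under the loss and nuisance conditions of CM as they stand, provided their nuisance rate holds at every sample size. With one task there is no penalty and the pilot plays no role. Their theorem then says that the orthogonal estimator from $2n'$ observations has error $O(n'^{-1/2})$ with probability $3/4$, once $n'$ exceeds a constant. Compute it on $8L+1$ disjoint subsamples of task $j$ and take the coordinatewise median. By Hoeffding's inequality the error is $O(\sqrt{L/n_j})$ with probability $1-e^{-L}$, so thresholding pairwise distances recovers $\mathcal S$.

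On the event of exact recovery, any cluster-wise estimator equals its oracle version, even if it reuses the data. Limit theorems for the oracle therefore transfer when $p\to0$. In particular, the normality theorem of CM can be applied to one cluster at a time, with no bound on $K$.

**Near-homogeneous clusters.** Suppose only that $\|\theta_j^*-\beta_k^*\|\le\xi_k$ for $j\in S_k$, and that the $\xi_k$ and the starting errors are at most $c_0M/4$. Our proofs use the targets only through Assumptions 3.1–3.3. These hold with $\beta_k^*$, $M/2$ and $b_j+\kappa\xi_k$ in place of $\theta_j^*$, $M$ and $b_j$. Theorem 3.4 then applies with $b+\kappa\max_k\xi_k$ in place of $b$, and the error bound gains a term $C\xi_k$. The restriction $\xi_k\lesssim\min_{j\in S_k}n_j^{-1/2}$ of CM is not needed.

## 4 Conclusion

We have determined, up to constants, the separation needed for exact recovery in semi-parametric clustered multitask learning. The lower bound is stated for equal task sizes. The constants in the procedure are large, and we have not evaluated it numerically.

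The polynomial-time version is rate-optimal when cluster sizes are unrestricted, and for all cluster sizes when $d\lesssim L$. Exploiting large clusters in higher dimension uses an exhaustive search. Even, Giraud and Verzelen (2024) give evidence of a computational gap already for Gaussian mixtures. The best polynomial-time rate in our setting, and adaptation to an unknown $N_{\min}$, remain open.

## Appendix A. Roadmap of the proof

Appendices B and C work under the hypotheses of Theorem 3.4, with $c$ small enough. Put $\epsilon^2=d/N_0+L/n_{\min}$. From (1),

$$
\epsilon^{1+\alpha}\le r,\qquad\epsilon\sqrt{L/n_{\min}}\le r^2. \tag{2}
$$

A pooled fit has Euclidean error of order $\epsilon$, which may exceed $\delta$. Screening makes this error a martingale with bounded quadratic variation, plus a remainder of order $r$. As a result, its projection on a fixed direction has order $r$, and the inner product of two independent errors has order $r^2$. These bounds are reliable enough to hold for all cores at once.

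A single vote is much less reliable and may be wrong for some cores. However, a candidate that faces only $h$ voters against $\mathcal S$ must agree with $\mathcal S$ outside those voters. There are at most $m^{2h}$ such candidates, which permits a union bound.

Appendix B contains the deterministic steps and Appendix C the probability bounds. Appendix D proves the theorems, and Appendix E collects two technical lemmas.

## Appendix B. Deterministic analysis

For nonempty $A$ let $g_A=\sum_{j\in A}(n_j/N_A)g_j$. Every true cluster is coherent by Assumption 3.3.

**Lemma B.1.** *Each coherent $A$ has a point $\beta_A$ with $g_A(\beta_A)=0$ such that $\|\beta_A-\theta_j^*\|\le3M/8$ whenever $A\cup\{j\}$ is coherent. If $A\subseteq S_k$, then $\|\beta_A-\beta_k^*\|\le(\rho N_A)^{-1}\sum_{j\in A}n_jb_j$.*

*Proof.* The targets in a coherent set are pairwise within $4c_0M\le M/8$. Let $\theta^\circ=\theta^*_{\min A}$. On $\mathcal B(\theta^\circ,7M/8)$, the field $g_A$ is the gradient of a $\rho$-strongly convex function. Its minimizer $\beta_A$ over this ball satisfies

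$$
\|\beta_A-\theta^\circ\|\le\|g_A(\theta^\circ)\|/\rho\le(b+4\kappa c_0M)/\rho\le M/4 .
$$

So $\beta_A$ is interior and is a root of $g_A$. The triangle inequality gives the bound $3M/8$. The first inequality in the display gives the last claim. ∎

**Lemma B.2.** *In the screened mean, for every $i$,*

$$
\Sigma_i\prec(B+i)\lambda^2I,\qquad\operatorname{tr}G_i\le\frac d{B\lambda^2},\qquad Q_i(y)\le\frac{2\|y\|^2}{\lambda^2}.
$$

*Proof.* This is the upper barrier argument of Batson, Spielman and Srivastava. Let $\Phi_i=\operatorname{tr}\{(B+i)\lambda^2I-\Sigma_i\}^{-1}$, so that $\Phi_0=d/(B\lambda^2)$. Suppose the first claim holds at $i$. Comparing eigenvalues gives $\Phi_i-\operatorname{tr}G_i\ge\lambda^2\operatorname{tr}G_i^2$.

If $Q_i(y)\le1$, then $y^\top G_iy<1$, so $\Sigma_i+y^{\otimes2}\prec(B+i+1)\lambda^2I$. By the Sherman–Morrison formula, accepting $y$ gives

$$
\Phi_{i+1}=\operatorname{tr}G_i+\frac{y^\top G_i^2y}{1-y^\top G_iy}\le\operatorname{tr}G_i+\lambda^2\operatorname{tr}G_i^2\le\Phi_i .
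$$

Induction proves the first two claims. The third follows from $\|G_i\|\le\lambda^{-2}$ and $\|G_i^2\|\le\operatorname{tr}G_i^2$. ∎

**Definition B.3.** For cores $A,A'$ write $\Delta=\beta_{A'}-\beta_A$. Call $(j,A,A')$ *relevant* if $A$ lies in the true cluster of $j$ and $A'\cup\{j\}$ is coherent. For a constant $C_1$, let $\mathcal E$ be the event that, for all cores and all relevant triples,

$$
\|\hat\beta_A^{(f)}-\beta_A\|\le C_1\epsilon\quad(f=1,2), \tag{3}
$$

$$
\big|\hat D(A,A')-\|\Delta\|\big|\le C_1r, \tag{4}
$$

$$
\langle\hat\Delta^{(1)},g_j(\hat\mu)\rangle\ge\tfrac\rho2\|\Delta\|^2-C_1(r\|\Delta\|+r^2). \tag{5}
$$

For a relevant triple, (3) and Lemma B.1 place $\hat\mu$ in $\mathcal B(\theta_j^*,M)$. The event $\mathcal E$ does not involve fold 3.

**Lemma B.4.** *Suppose that $\mathcal E$ holds, $\max(C_1r,b/\rho)\le\tau/2$ and $\delta\ge6\tau$. Then $\mathcal S$ is a candidate, and $J(\mathcal S,\mathcal Q)$ is nonempty for every other candidate $\mathcal Q$. For each $h\ge1$, at most $m^{2h}$ candidates satisfy $|J(\mathcal S,\mathcal Q)|=h$.*

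*Proof.* By Lemma B.1 and (4), cores of distinct true clusters have $\hat D\ge\delta-\tau-\tau/2>4\tau$. So $\mathcal S$ is a candidate.

Let $J=J(\mathcal S,\mathcal Q)$. For $j\notin J$, (4) gives $\|\beta_{A_j(\mathcal S)}-\beta_{A_j(\mathcal Q)}\|\le3\tau/2$. Suppose that $j,j'\notin J$ share a part of $\mathcal S$. Then $\|\beta_{A_j(\mathcal Q)}-\beta_{A_{j'}(\mathcal Q)}\|\le3\tau$, so these two cores have $\hat D\le7\tau/2$. As $\mathcal Q$ is a candidate, $j$ and $j'$ share a part of $\mathcal Q$. The same argument applies with the partitions exchanged. Hence $\mathcal S$ and $\mathcal Q$ induce the same partition of $[m]\setminus J$.

If $J$ is empty, then $\mathcal Q=\mathcal S$. Otherwise there are at most $m^h$ choices of $J$. Given $J$, insert its elements one at a time. Each joins an existing part or opens a new one, which leaves at most $m^h$ choices of $\mathcal Q$. ∎

## Appendix C. High-probability bounds

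Call $W=\sum_i\xi_i$ a *$(v,u)$-sum* if the $\xi_i$ form a finite martingale difference sequence in $\mathbb R^d$ and, almost surely,

$$
\sum_i\mathbb E[\xi_i^{\otimes2}\mid\mathcal F_{i-1}]\preceq vI,\qquad\sum_i\xi_i^{\otimes2}\preceq uI .
$$

Lemma E.1 gives deviation bounds for such sums.

**Lemma C.1.** *Let the inputs of the screened mean be i.i.d. with mean $\mu$ and covariance at most $\bar\sigma^2I$. Suppose $n\ge8B$ and $\lambda\ge8\{\bar\sigma\sqrt{(d+B)/n}+\|\mu\|\}$. If the supply of blocks is extended indefinitely, the output equals $\mu+W+\zeta$, where $W$ is a $(32\bar\sigma^2/n,\,6\lambda^2/B)$-sum and $\|\zeta\|\le6\bar\sigma\sqrt{B/n}$. More than $8B$ blocks are needed with probability at most $e^{-B}$.*

*Proof.* A block average $Y$ has covariance at most $(16\bar\sigma^2B/n)I$. Conditionally on the past, Lemma B.2 gives

$$
\mathbb EQ_i(Y)=Q_i(\mu)+\mathbb EQ_i(Y-\mu)\le\frac{2\|\mu\|^2+16\bar\sigma^2(B+d)/n}{\lambda^2}\le\frac12 .
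$$

Each block is therefore accepted with conditional probability at least $1/2$. Hoeffding's inequality gives the last claim.

Let $\tilde Y_i$ be the $i$th accepted average, $\mathcal F_i$ the history up to its acceptance, and $\mu_i=\mathbb E[\tilde Y_i\mid\mathcal F_{i-1}]$. Given $\mathcal F_{i-1}$, the vector $\tilde Y_i$ has the law of $Y$ conditioned on an event of probability at least $1/2$. Thus

$$
\mathbb E[(\tilde Y_i-\mu)^{\otimes2}\mid\mathcal F_{i-1}]\preceq(32\bar\sigma^2B/n)I .
$$

In particular, $\|\mu_i-\mu\|\le6\bar\sigma\sqrt{B/n}$ and $\|\mu_i\|\le\lambda$. Take $\xi_i=(\tilde Y_i-\mu_i)/B$ and $\zeta=B^{-1}\sum_i(\mu_i-\mu)$. The display bounds the conditional covariances. Lemma B.2 gives

$$
\sum_i\xi_i^{\otimes2}\preceq2B^{-2}(\Sigma_B+B\lambda^2I)\preceq(6\lambda^2/B)I .\qquad∎
$$

**Lemma C.2.** *Run the descent on $n$ i.i.d. observations. Suppose that $g=\mathbb E\psi$ has a root $\beta$, that Assumption 3.1 holds for $\psi$ on $\mathcal B(\beta,M/2)$ with $\bar\sigma$ in place of $\sigma$, and that the starting point lies in this ball. Put*

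$$
\varepsilon^2=\frac{d+t}n,\qquad\varrho^2=\frac{\sqrt{(d+t)t}}n,\qquad r_0=\varrho+\varepsilon^{1+\alpha}.
$$

*If $\varepsilon\le c$, there is a $(C/n,\,C\varrho^2/t)$-sum $W$ such that $\|\vartheta_0-\beta-W\|\le Cr_0$ with probability at least $1-5e^{-t}$.*

*Proof.* **The schedule.** We have $\sum_ln^{(l)}\le n$, and $\gamma^T\le\varepsilon^2\le\gamma^l$ for $l<T$. Since $n\ge\varepsilon^{-2}$, rounding changes $n^{(l)}$ by a factor of at most two. Using $1+l\le C\gamma^{-l/4}$, we get

$$
a_l\le C\gamma^{-l/4}\varepsilon\le C\varepsilon^{1/2},\qquad B_l/n^{(l)}\le C\gamma^{-l/2}\varrho^2\le C\varepsilon . \tag{6}
$$

For small $c$ it follows that $n^{(l)}\ge8B_l$ and, by induction, that $R_l\le M/2$. Unrolling the recursion gives $R_l\le\gamma^{T-l}M+C\gamma^{-l/4}\varepsilon$. Because $\gamma^{2(T-l)}\le\gamma^{-l}\varepsilon^2$,

$$
R_l^2\le C\gamma^{-l}\varepsilon^2,\qquad\lambda_l^2/B_l\le C\gamma^{-l}\varrho^2/t . \tag{7}
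$$

**The iterates stay within the radii.** Let $x_l=\vartheta_l-\beta$, and give each step an independent infinite supply of blocks that extends its batch. If $\|x_{l+1}\|\le R_{l+1}$, then $\|g(\vartheta_{l+1})\|\le\kappa R_{l+1}$, so Lemma C.1 applies conditionally on the earlier steps. Let $W_l,\zeta_l$ be the terms it provides. If $\|x_{l+1}\|>R_{l+1}$, set both to zero.

In the first case, apply Lemma E.1(a) with $\Gamma=I$ at level $t+l$. Since $(t+l)/B_l\le(\rho/(96\kappa))^2$, outside an event of conditional probability $3e^{-t-l}$ we have

$$
\hat g_l=g(\vartheta_{l+1})+W_l+\zeta_l,\qquad\|W_l+\zeta_l\|\le14a_l+\frac{\rho\lambda_l}{16\kappa}+6a_l\le21a_l+\frac\rho2R_{l+1}.
$$

A population gradient step contracts the error by the factor $1-\rho/\kappa$. Hence $\|x_l\|\le\gamma R_{l+1}+21a_l/\kappa=R_l$. By induction, these statements hold for every $l$ with probability at least $1-5e^{-t}$.

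**Linearization.** Let $H=\nabla g(\beta)$ and $F=I-H/\kappa$, so that $\|F\|\le\gamma^2$. Define $W=-\kappa^{-1}\sum_lF^lW_l$. The matrices $F^l$ are deterministic. Concatenating the martingale differences in the order in which they are generated, and using (7), shows that $W$ is a $(C/n,\,C\varrho^2/t)$-sum. On the event above,

$$
x_0-W=F^Tx_T-\kappa^{-1}\sum_{l<T}F^l\{g(\vartheta_{l+1})-Hx_{l+1}+\zeta_l\},
$$

where $F^T$ is the $T$th power of $F$. The first term has norm at most $M\varepsilon^4$. By (7) and (6),

$$
\|g(\vartheta_{l+1})-Hx_{l+1}\|\le\bar\sigma R_{l+1}^{1+\alpha}\le C\gamma^{-l}\varepsilon^{1+\alpha},\qquad\|\zeta_l\|\le C\gamma^{-l/4}\varrho .
$$

Summing the geometric series completes the proof. ∎

**Lemma C.3.** *Let $A,A'$ be coherent, $N\le\min(N_A,N_{A'})$ and $d+t\le cN$. Put $x=\mathrm{Fit}(A,f,N,t)-\beta_A$ and $x'=\mathrm{Fit}(A',f',N,t)-\beta_{A'}$, where $f\ne f'$. Define $\varepsilon,r_0$ as in Lemma C.2, with $n=\lfloor N/16\rfloor$. For any fixed vector $y$ and matrix $H$, each of the bounds*

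$$
\|x\|\le C\varepsilon,\qquad|\langle y,x\rangle|\le Cr_0\|y\|,\qquad|\langle x',Hx\rangle|\le Cr_0^2\|H\| \tag{8}
$$

*fails with probability at most $80e^{-t}$.*

*Proof.* First suppose that each fold is an infinite i.i.d. sequence and that the labels are never redrawn. The descent then receives i.i.d. draws from a mixture with mean gradient $g_A$. By Lemma B.1, the ball $\mathcal B(\beta_A,M/2)$ contains the starting point and lies in $\mathcal B(\theta_j^*,M)$ for all $j\in A$. On this ball the mixture covariance is at most $\{\sigma^2+(b+\kappa M)^2\}I\preceq\bar\sigma^2I$.

Lemma C.2 gives $x=W+z$ and $x'=W'+z'$, where the two constructions are independent. Each of $\|z\|,\|z'\|$ is at most $Cr_0$ with probability at least $1-5e^{-t}$. Lemma E.1(a), with $\Gamma=I$ and with $\Gamma=y^{\otimes2}/\|y\|^2$, proves the first two bounds. For the third, expand

$$
\langle x',Hx\rangle=\langle W',HW\rangle+\langle W',Hz\rangle+\langle H^\top z',W\rangle+\langle z',Hz\rangle .
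$$

Apply Lemma E.1(b) to the first term. Apply Lemma E.1(a) to the next two, conditionally on $z$ and on $z'$ respectively. In this idealized model, each bound in (8) fails with probability at most $20e^{-t}$.

Label $j$ has expected count at most $n_j/16$. By Chernoff's bound, a redraw is needed with probability at most $m(e/4)^{n_{\min}/4}\le1/2$. Each actual fit is thus an idealized fit conditioned on an event of probability at least $1/2$. This multiplies the failure probabilities by at most four. ∎

**Lemma C.4.** *If $C_1$ is large enough, then $\mathbb P(\mathcal E)\ge1-p/2$.*

*Proof.* Apply Lemma C.3 with $N=N_0$ and $t=m_0L$. Since $m_0/N_0\le2/n_{\min}$, (2) gives $\varepsilon\le C\epsilon$ and $r_0\le Cr$. The first bound in (8) is (3).

Put $z^{(f)}=\hat\Delta^{(f)}-\Delta$, which is a difference of two fitting errors. Four directional and four bilinear bounds from (8) give

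$$
\big|\langle\hat\Delta^{(1)},\hat\Delta^{(2)}\rangle-\|\Delta\|^2\big|=\big|\langle\Delta,z^{(1)}+z^{(2)}\rangle+\langle z^{(1)},z^{(2)}\rangle\big|\le C(r\|\Delta\|+r^2).
$$

If $\|\Delta\|\ge r$, divide by $\hat D+\|\Delta\|$ to obtain (4). If $\|\Delta\|<r$, the display gives $\hat D\le Cr$, and (4) again follows.

Now fix a relevant triple. Let $\mu=(\beta_A+\beta_{A'})/2$, $\bar x=\hat\mu-\mu$ and $H=H_j(\mu)$. Define $q=g_j(\hat\mu)-g_j(\mu)-H\bar x$ when $\|\bar x\|\le C_1\epsilon$, and $q=0$ otherwise. Then $\|q\|\le Cr$ by (2), and $q$ is independent of the fits from fold 1. Lemma B.1 gives $\|g_j(\beta_A)\|\le Cb$, so

$$
\langle\Delta,g_j(\mu)\rangle\ge\tfrac\rho2\|\Delta\|^2-Cb\|\Delta\|,\qquad\|g_j(\mu)\|\le C(\|\Delta\|+b).
$$

When (3) holds,

$$
\langle\hat\Delta^{(1)},g_j(\hat\mu)\rangle=\langle\Delta,g_j(\mu)\rangle+\langle\Delta,q\rangle+\langle H\Delta,\bar x\rangle+\langle z^{(1)},g_j(\mu)+q\rangle+\langle z^{(1)},H\bar x\rangle .
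$$

The directional bound in (8) controls the third term. Conditionally on the fits from fold 2, it also controls the fourth. The bilinear bound controls the fifth. The last four terms therefore total at most $C(r\|\Delta\|+r^2)$ in absolute value. This proves (5), after enlarging the constant obtained for (3).

There are at most $m^{m_0}$ cores, so we have used at most $18m^{3m_0}$ instances of (8). The total failure probability is at most $1440(m^3e^{-L})^{m_0}\le p/2$. ∎

**Lemma C.5.** *Condition on the fits from folds 1 and 2, and suppose $\mathcal E$ holds. There is a constant $C_2$ such that, for each relevant triple with $\|\Delta\|\ge C_2r$, task $j$ prefers $A$ to $A'$ with probability at least $1-e^{-L}$.*

*Proof.* By Chebyshev's inequality, each block average entering $V_j$ lies within $C\|\hat\Delta^{(1)}\|\sqrt{L/n_j}$ of $\langle\hat\Delta^{(1)},g_j(\hat\mu)\rangle$ with probability at least $3/4$. By Hoeffding's inequality, the median does so with probability at least $1-e^{-L}$. By (3) and (2), this deviation is at most $C(r\|\Delta\|+r^2)$. Then (5) gives $V_j>0$ if $C_2$ is large enough. ∎

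## Appendix D. Proof of main results

### D.1 Proof of Theorem 3.4

Choose $C$ so that $\tau\ge Cr$ implies $\tau/2\ge\max(C_1r,C_2r,b/\rho)$. Condition on the fits from folds 1 and 2, and suppose $\mathcal E$ holds. The candidates and the voter sets are then fixed, and $\mathcal S$ is a candidate by Lemma B.4.

Let $\mathcal Q\ne\mathcal S$ be a candidate with $h$ voters against $\mathcal S$. For each voter $j$, the triple $(j,A_j(\mathcal S),A_j(\mathcal Q))$ is relevant, and (4) gives $\|\Delta\|\ge\tau/2$. Different voters use independent data. By Lemma C.5, $\mathcal S$ fails to beat $\mathcal Q$ with probability at most $2^he^{-Lh/2}$. By Lemma B.4, it fails to beat some other candidate with probability at most

$$
\sum_{h\ge1}(2m^2e^{-L/2})^h\le4p^4/m^2\le p/2 .
$$

Together with Lemma C.4, this proves part 1.

For part 2, attach independent Stage 2 labels to every subset of tasks in advance. On $\{\hat{\mathcal S}=\mathcal S\}$, the output for $j\in S_k$ equals $\mathrm{Fit}(S_k,1,N_k,t)$. By Lemma C.3, this fit lies within $C\sqrt{(d+t)/N_k}$ of $\beta_{S_k}$, except with probability $80e^{-t}$. Lemma B.1 bounds $\|\beta_{S_k}-\beta_k^*\|$. A union bound finishes the proof; it needs no independence between the stages.

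For part 3, every singleton is a core, and $\|\beta_{\{j\}}-\theta_j^*\|\le\tau/2$. On $\mathcal E$, we have $\hat D\le3\tau/2$ within a cluster and $\hat D\ge9\tau/2$ between clusters. The graph therefore recovers $\mathcal S$. It requires $2m$ fits, each using an expected polynomial number of arithmetic operations and gradient evaluations. ∎

### D.2 Proof of Theorem 3.5

It suffices to rule out recovery at a constant multiple of the largest term in (1). In each construction the targets lie in the unit ball and $c_0M=1$, so Assumption 3.3 holds. Put $L_0=\log(m/p)$, so that $L_0\le L\le9L_0$.

**The first two terms.** Use the loss $\|\theta-Z\|^2/2$ with $Z\sim\mathcal N(\theta_j^*,I)$. Let

$$
\delta=\tfrac13\max\big\{\sqrt{L_0/n},\ (dL_0/(nN_0))^{1/4}\big\},\qquad\beta=\delta\omega/\sqrt d,
$$

where $\omega$ is uniform on $\{\pm1\}^d$. Under $P_0$, the first $m_0$ tasks have target $\beta$ and the others have target $0$. Under $P_i$, for $i>m_0$, task $i$ is moved to the first cluster. All these laws are averaged over $\omega$.

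Let $\Lambda_i=dP_i/dP_0$, and let $\mathcal Y$ denote the data of the first $m_0$ tasks. Under $P_0$ and given $\mathcal Y$, the $\Lambda_i$ are independent with mean one. Put $z=2n\delta^2/d$, and let $\beta,\beta'$ be independent draws from the posterior given $\mathcal Y$. Independence of the coordinates gives

$$
\mathbb E_0\Lambda_i^2=\mathbb Ee^{2n\langle\beta,\beta'\rangle}=(\cosh z+w\sinh z)^d,\qquad w=\mathbb E\big[\mathbb E(\omega_1\mid\mathcal Y)^2\big].
$$

The posterior mean of $\omega_1$ is $\tanh(\sqrt{m_0z}\,U)$, where $U\mid\omega_1\sim\mathcal N(\sqrt{m_0z}\,\omega_1,1)$. So $w\le\min\{1,m_0z(1+m_0z)\}\le2m_0z$. Using $\cosh z\le e^{z^2/2}$ and $\tanh z\le z$,

$$
\log\mathbb E_0\Lambda_i^2\le\min(dz,\,3m_0dz^2)=\min(2n\delta^2,\,12nN_0\delta^4/d)\le L_0/2 .
$$

The average $\bar\Lambda$ of the $m-m_0\ge m/2$ ratios therefore satisfies $\mathbb E_0\bar\Lambda^2\le1+2e^{L_0/2}/m$.

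Suppose a procedure errs with probability at most $p$ on every instance. Consider the event that it does not return the partition of $P_0$. This event has probability at most $p$ under $P_0$ and at least $1-p$ under every $P_i$. The Cauchy–Schwarz inequality gives $(1-p)^2\le p+2\sqrt{p/m}$, which is false for $p\le1/8$ and $m\ge4$.

**The third term.** We adapt the bump construction used for smooth functionals by Nemirovski (2000) and by Koltchinskii and Zhilova (2021). We may assume that $d$ exceeds a large numerical constant $d_0$, since otherwise this term is at most $\sqrt{d_0L/n}$.

Let $a^2=d/(384N_0)$ and $\nu=\lceil e^{d/32}\rceil$. Draw two lists $\mathcal X_0,\mathcal X_1$, each consisting of $\nu$ independent uniform points of $\{\pm a/\sqrt d\}^d$. By Hoeffding's inequality, some two of the $2\nu$ points are closer than $a$ with probability at most $2\nu^2e^{-d/8}\le8e^{-d/16}$.

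Let $N'=2n(2m_0+1)\le6N_0$. Let $\Lambda_x$ be the likelihood ratio of $N'$ observations from $\mathcal N(x,I)$ against $\mathcal N(0,I)$. Then $\mathbb E_0\Lambda_x^2=e^{N'a^2}\le e^{d/64}$. Write $\bar\Lambda_i$ for the average of $\Lambda_x$ over $\mathcal X_i$. The expectation of $\mathbb E_0(\bar\Lambda_0-\bar\Lambda_1)^2$ over the lists is at most $2e^{d/64}/\nu\le2e^{-d/64}$. We can therefore fix lists whose points are pairwise at least $a$ apart and whose two mixtures are within total variation $1/2$.

Fix a smooth $\chi_0$ that equals $1$ on $[0,1/16]$ and $0$ on $[1/5,\infty)$, and put $\chi(y)=y_1\chi_0(\|y\|^2)$. The second and third derivatives of $\chi$ have operator norms at most a numerical constant $C_\chi\ge1$, in every dimension. Define

$$
\delta=\frac{a^{1+\alpha}}{4C_\chi},\qquad\phi(\theta)=\delta a\sum_{x\in\mathcal X_1}\chi\Big(\frac{\theta-x}a\Big).
$$

The summands have disjoint supports. Hence $\|\nabla^2\phi\|\le C_\chi\delta/a\le1/4$, and

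$$
\|\nabla^2\phi(\theta)-\nabla^2\phi(\theta')\|\le\frac{C_\chi\delta}a\min\Big(2,\frac{\|\theta-\theta'\|}a\Big)\le\|\theta-\theta'\|^\alpha .
$$

For each $x\in\mathcal X_0\cup\mathcal X_1$ we build an instance. Use the Gaussian location model for $m_0$ tasks with target $x$, for $m_0$ tasks with target $x-\delta\mathbf e_1$, and for $m-2m_0-1\ge m_0$ tasks with target $\mathbf e_1$. The remaining task observes $Z\sim\mathcal N(x,I)$ and has loss $\|\theta-Z\|^2/2+\phi(\theta)$. All losses are independent of $x$ and satisfy Assumption 3.1.

The target of the remaining task is the unique solution of $\theta+\nabla\phi(\theta)=x$. It equals $x$ if $x\in\mathcal X_0$. Since $\delta\le a/4$, it equals $x-\delta\mathbf e_1$ if $x\in\mathcal X_1$. In both cases there are three clusters with separation $\delta$, and the partition reveals which list contains $x$.

After known shifts, the data that depend on $x$ are $N'$ observations from $\mathcal N(x,I)$. By the total variation bound, every procedure errs with probability at least $1/4$ for some $x$.

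**The fourth term.** This is a random-sign construction of the kind used by Balakrishnan, Kennedy and Wasserman (2023). Assume $b>0$. Let $Z=(X,Y_1,Y_2)$, where $X$ is uniform on $[G]$ and

$$
\mathbb P(Y_1=y_1,Y_2=y_2\mid X)=\tfrac14\{1+(y_1+y_2)\eta^*(X)+y_1y_2b\},\qquad y_1,y_2\in\{\pm1\}.
$$

Use the loss $\frac12\|\theta-\{Y_1-\eta(X)\}\{Y_2-\eta(X)\}\mathbf e_1\|^2$. Its mean gradient is $\theta-\theta^*-\|\eta-\eta^*\|_{L_2}^2\mathbf e_1$, where $\theta^*=(b-\|\eta^*\|_{L_2}^2)\mathbf e_1$. The loss is therefore Neyman-orthogonal.

A task of the first type has $\eta^*=0$ and target $b\mathbf e_1$. A task of the second type has $\eta^*(X)=\sqrt b\,\omega_X$, with $\omega\in\{\pm1\}^G$, and target $0$. With $\hat\eta=0$, both types satisfy Assumptions 3.1 and 3.2.

Draw $\omega$ uniformly and independently for each task. Given that the $2n$ covariates of a task are distinct, its data have the same law under both types. Taking $G\ge4mn^2$, the probability that any task has a repeated covariate is at most $1/2$.

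Now give $m_0$ tasks the first type and $m-m_0-1$ tasks the second. The two choices of type for the remaining task give different partitions, and their laws are within total variation $1/2$. This rules out recovery at separation $b$. Comparing the instance in which all tasks have the first type with the mixture in which all have the second proves the last assertion of the theorem. ∎

## Appendix E. Technical lemmas

The first lemma combines the exponential supermartingale of Bercu and Touati (2008) with Gaussian mixing, as in de la Peña, Klass and Lai (2004).

**Lemma E.1.** *Let $W,W'$ be $(v,u)$-sums built from independent sequences, and put $w=u+v$. Let $t>0$.*

*(a) For fixed $0\preceq\Gamma\preceq I$, we have $W^\top\Gamma W\le6(v\operatorname{tr}\Gamma+wt)$ with probability at least $1-2e^{-t}$.*

*(b) For fixed $H$ with $\|H\|\le1$, we have $|\langle W',HW\rangle|\le6(v\sqrt{dt}+wt)$ with probability at least $1-5e^{-t}$.*

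*Proof.* Let $V=vI+\sum_i\xi_i^{\otimes2}\preceq wI$. The inequality $e^{z-z^2/2}\le1+z+z^2/2$ holds for all real $z$. Applying it to $z=\langle y,\xi_i\rangle$ and conditioning successively gives

$$
\mathbb E\exp\big(\langle y,W\rangle-\tfrac12y^\top Vy\big)\le1\qquad\text{for every fixed }y. \tag{9}
$$

The variables $\xi_i^\top\Gamma\xi_i/u$ lie in $[0,1]$, where $e^z\le1+2z$. Their conditional means sum to at most $v\operatorname{tr}\Gamma/u$. Successive conditioning and Markov's inequality give, with probability at least $1-e^{-t}$,

$$
\operatorname{tr}(\Gamma V)\le3v\operatorname{tr}\Gamma+ut . \tag{10}
$$

Put $\tilde W=(\Gamma/w)^{1/2}W$ and $\tilde V=\Gamma^{1/2}V\Gamma^{1/2}/w\preceq I$. Averaging (9) over $y\sim\mathcal N(0,\Gamma/w)$ yields

$$
1\ge\mathbb E\Big[\det(I+\tilde V)^{-1/2}e^{\tilde W^\top(I+\tilde V)^{-1}\tilde W/2}\Big]\ge\mathbb E\,e^{\|\tilde W\|^2/4-\operatorname{tr}\tilde V/2}.
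$$

So $W^\top\Gamma W\le2\operatorname{tr}(\Gamma V)+4wt$ with probability at least $1-e^{-t}$. Together with (10), this proves (a).

For (b), define $V'$ from $W'$ in the same way. By (10), $\operatorname{tr}V'\le3vd+ut$ with probability at least $1-e^{-t}$. Condition on the primed sequence and apply (a) with $\Gamma=H^\top V'H/w$. With probability at least $1-3e^{-t}$,

$$
(HW)^\top V'(HW)\le6(v\operatorname{tr}V'+w^2t)\le18v^2d+12w^2t=:\Xi .
$$

Next condition on $W$ and apply (9) to $W'$ with $y=\pm\sqrt{2t/\Xi}\,HW$. Outside a further event of probability $2e^{-t}$, Markov's inequality gives

$$
|\langle W',HW\rangle|\le\sqrt{2t\Xi}\le6(v\sqrt{dt}+wt).\qquad∎
$$

The second lemma is the standard way of boosting confidence (see Hsu and Sabato, 2016).

**Lemma E.2.** *Suppose a learner trained on $n'$ observations satisfies $\mathbb E\|\hat\eta-\eta_j^*\|_{\mathcal H_j}^2\le s(n')^{-2}$. Suppose also that the norm is computable, or is an $L_q$ norm with $q\ge2$ under the unknown data law. Then $\mathcal D_{j,1}$ yields a fit with*

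$$
\|\hat\eta_j-\eta_j^*\|_{\mathcal H_j}^2\le72\,s(\lfloor n_j/(33L)\rfloor)^{-2}
$$

*with probability at least $1-e^{-L}$.*

*Proof.* Train $k=32L+1$ fits on disjoint subsamples of size $n'=\lfloor n_j/(33L)\rfloor$. Call a fit good if its error is at most $a=\sqrt8/s(n')$. By the Markov and Hoeffding inequalities, at least $3k/4$ fits are good with probability at least $1-e^{-L}$.

For a computable norm, choose the fit at the centre of the smallest ball that contains more than half of the fits. This ball has radius at most $2a$ and contains a good fit, so the error is at most $3a$.

For an $L_q$ norm, take the pointwise, coordinatewise median. At each point and in each coordinate, at least $k/4$ good fits have an error at least as large as that of the median. The squared error of the median is thus at most $4/k$ times the sum of the squared errors of the good fits. The triangle inequality in $L_{q/2}$ bounds its norm by $2a$. ∎

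To conclude that $b_j\lesssim\|\hat\eta_j-\eta_j^*\|_{\mathcal H_j}^2$, the combined fit must lie in the set on which the loss is orthogonal and regular. If all the individual fits lie in that set, this is automatic in the first case. In the second case it holds when the set is defined by pointwise bounds on the coordinates.
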